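\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\cb}{\mathfrak{b}}
\newcommand{\cs}{\mathfrak{s}}
\newcommand{\qed}{\hfill$\square$}
\title{Smooth Memoryless Control of Fractional-Order Strict-Feedback Systems Beyond Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$-state strict-feedback Caputo systems of known commensurate order $\alpha>0$ and known input gain, with unknown parameters and a bounded matched disturbance of unknown size. The aim is global asymptotic tracking, with bounded state and input, of references whose derivatives are all bounded. The controller must be a smooth function of time and the present measurements, with no estimator, filter or derivative. For arbitrary smooth nonlinearities, we prove that such a state feedback exists if none of $\alpha,2\alpha,\dots,n\alpha$ lies in $\{2,3,\dots\}$, and that none exists if $\alpha$ lies in this set. If the nonlinearities grow at most linearly in the states other than the output, feedback of the tracking error alone suffices if and only if $n\alpha\notin\{2,3,\dots\}$. The key result is that a scalar periodic gain stabilizes the integrator of every non-integer order, although no constant gain does so beyond order two.
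\end{abstract}

\section{Introduction}
Fractional derivatives model processes whose evolution depends on their whole past \cite{diethelm}. Feedback design for such models usually stops at one of two values of the order. The quadratic inequality behind the fractional Lyapunov method \cite{aguila} is restricted to orders up to one. The sector condition for linear stability \cite{matignon} becomes empty at order two. Indeed, for $\beta\ge2$ and every real $k$, the function $s^\beta+k$ has a zero in the closed right half-plane.

Adaptive backstepping has been applied to fractional-order systems by many authors, see for example \cite{liu,sheng}. Our starting point is the work of Li, Wen and Zou \cite{li}, who seek global asymptotic tracking with smooth control under unknown parameters and a disturbance that is merely bounded. They combine fractional adaptive laws with a time-varying smoothing of the sign function. Their analysis treats $0<\alpha\le1$ and takes the error of an approximate chain rule to be bounded. They leave $\alpha>1$ as an open problem. At those orders a new difficulty appears: the derivatives of the state variables carry initial data of their own, and they are not measured.

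In integer-order theory, memoryless laws give prescribed tracking accuracy when the full state is measured \cite{bech}. Missing derivatives are normally replaced by filters or observers \cite{survey,denn}, or by delayed measurements \cite{zhang}. Brockett \cite{brockett} asked when a time-varying memoryless gain is enough for a linear plant. Sufficient conditions were obtained with fast periodic gains \cite{moreau}, in the tradition of vibrational control \cite{bellman}. Such gains cannot stabilize a chain of two or more ordinary integrators from its output, because the closed loop preserves volume.

This paper shows that the obstruction disappears at every non-integer order, however large. Write $\Z=\{2,3,4,\dots\}$. The contributions are as follows.
\begin{enumerate}
\item The integrator of order $\beta>0$ can be stabilized by a smooth periodic gain if and only if $\beta\notin\Z$ (Theorem 1).
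\item For the plants of \cite{li}, with arbitrary smooth nonlinearities, a smooth memoryless state feedback achieves global asymptotic tracking with bounded state and input if none of $\alpha,\dots,n\alpha$ lies in $\Z$. This covers all positive orders outside a discrete set. No such feedback exists if $\alpha\in\Z$ (Theorem 2).
\item If the nonlinearities grow at most linearly in the unmeasured states, smooth memoryless feedback of the tracking error alone achieves the same if and only if $n\alpha\notin\Z$ (Theorem 2).
\end{enumerate}
The order and the input gain are assumed known, and all derivatives of the reference are assumed bounded. No bound on the parameters, the disturbance or the initial data is known to the controller, and no fractional chain rule is used. These are existence results, and the gains they produce may be very large. We know of no earlier proof of memoryless output stabilization of a fractional integrator of order above two.

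The idea is to let the memory of the plant do the work of the missing controller states. At a non-integer order, every impulse leaves its own branch point in the response. We use this to build short bursts of proportional gain that act like any prescribed derivative feedback of sufficiently low order. A related flexibility of Caputo equations, without feedback, is proved in \cite{carbotti}. Imitating derivative feedback by fast gains is in the spirit of \cite{moreau}, and dominating triangular terms by scaling is standard \cite{qian}. The negative statements use the classical volume argument.

Section 2 collects the tools and states the problem. Section 3 constructs the controller and proves the theorems. Section 4 applies them to the examples of \cite{li}, and Section 5 concludes.

\section{Preliminaries and Problem Formulation}
\subsection{Preliminaries}
Vectors carry the maximum norm. Signals are locally bounded and vanish for $t<0$. A function of the Laplace variable $s$ also denotes the corresponding causal operator.

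\emph{Definition 1 \cite{diethelm}:} For $\alpha>0$ let
\[
I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}f(\tau)\,d\tau,\qquad
\D^\alpha f=I^{\lceil\alpha\rceil-\alpha}f^{(\lceil\alpha\rceil)},
\]
with $I^0$ the identity. The equation $\D^\alpha x=f$ means that $x-I^\alpha f$ is a polynomial of degree less than $\alpha$. Its coefficients are the initial data.

All closed loops below are Volterra equations with locally Lipschitz nonlinearities. They have unique maximal continuous solutions, which are global unless they become unbounded in finite time \cite[Ch.~12]{gls}.

\emph{Definition 2:} For nonnegative signals, $U\preceq cV$ means that
\[
U(t)\le\int_{[0,\infty)}\Big(\sup_{[t-W,t]}V\Big)\,\pi(dW)
\]
for a nonnegative measure $\pi$ of mass at most $c$. The measure may depend on design parameters, but not on the solution or its forcing. Sums on the right are read term by term. The same notation is used for sequences.

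Substituting one such estimate into another convolves the measures and multiplies the constants. By iteration, $U\preceq\frac12U+cV$ implies $U\preceq2cV$. Also, $U\preceq cV$ gives $U(t)\le c\sup_{[0,t]}V$ and the fading memory estimate
\begin{equation}\label{fade}
U(t)\le c\sup_{[t-W,t]}V+\varrho(W)\sup_{[0,t]}V,\qquad \varrho(W)=\pi((W,\infty))\to0\quad(W\to\infty).
\end{equation}

\emph{Lemma 1:} Let $\mathcal W_0$ be the set of Laplace transforms of functions in $L^1(0,\infty)$, and let $\mathcal W=\R+\mathcal W_0$. Then $s^a(s+1)^{-b}$ lies in $\mathcal W$ for $0\le a\le b$, and in $\mathcal W_0$ for $0\le a<b$. An element of $\mathcal W$ with no zero in $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$ is invertible in $\mathcal W$.

\emph{Proof:} The binomial series of $(1-(s+1)^{-1})^a$ converges absolutely in $\mathcal W$, and $(s+1)^{a-b}\in\mathcal W_0$ for $a<b$. The last claim is the Paley--Wiener theorem \cite[Ch.~2]{gls}.\qed

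\emph{Lemma 2:} Let $F$ be a $C^1$ map between Euclidean spaces with $F(k^0)=0$ and $F'(k^0)$ onto. Let continuous maps $F_\varepsilon$ converge to $F$ uniformly on a ball around $k^0$. Then, for small $\varepsilon$, the image of this ball under $F_\varepsilon$ contains a fixed neighborhood of $0$.

\emph{Proof:} Let $\Psi$ be a local right inverse of $F$ with $\Psi(0)=k^0$. For a small target $b^0$, apply Brouwer's theorem to $b\mapsto b-F_\varepsilon(\Psi(b))+b^0$.\qed

\emph{Lemma 3:} Let $\beta\in\Z$ and let $K$ be smooth. Consider
\[
y^{(\beta)}=K(t,y,\dots,y^{(\beta-2)})+d(t)
\]
with zero initial data. For some bounded $d$ of compact support, at least one of the following fails: the solution is global, $y^{(\beta)}$ is bounded, and $y\to0$.

\emph{Proof:} Suppose all three always hold. Any value of $(y,\dots,y^{(\beta-1)})$ at $t=1$ is produced by a bounded $d$ supported in $[0,1]$. Hence every unforced solution starting at $t=1$ is global, and by the Landau--Kolmogorov inequality this vector tends to $0$. By Egorov's theorem, the flow eventually maps half of the unit ball into an arbitrarily small ball. But the vector field has zero divergence, so the flow preserves volume.\qed

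\subsection{Problem Formulation}
We consider the plant of \cite{li}, now with any order $\alpha>0$:
\begin{equation}\label{plant}
\begin{cases}
\D^\alpha x_l=x_{l+1}+\phi_l^{\mathrm T}(\bar x_l)\theta_l,\qquad 1\le l<n,\\
\D^\alpha x_n=g(x)u+\phi_n^{\mathrm T}(x)\theta_n+d(t),\\
y=x_1.
\end{cases}
\end{equation}
Here $\bar x_l=(x_1,\dots,x_l)$. The functions $\phi_l$ and $g$ are known and smooth, and $g$ has no zeros. The constant vectors $\theta_l$ and the bounded measurable disturbance $d$ are unknown.

\emph{Assumption 1:} The reference $r$ is smooth, and $r$ and each of its derivatives are bounded.

Put $e=y-r$ and $X=(e,x_2,\dots,x_n)$. A \emph{memoryless law} is
\begin{equation}\label{law}
u=K(t,X)/g(x),\qquad K\in C^\infty([0,\infty)\times\R^n).
\end{equation}
It is an \emph{error feedback} if $K$ depends only on $(t,e)$. For constant $g$, the error is then the only measurement.

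\emph{Definition 3:} The law \eqref{law} \emph{solves the tracking problem} if, for all $\theta_l$, $d$, initial data and references satisfying Assumption 1, the solution is global, $x$ and $u$ are bounded, and $e(t)\to0$.

The next assumption is used only for error feedback. Growth restrictions are needed for global output feedback already at integer order \cite{mazenc}.

\emph{Assumption 2:} There is a nondecreasing function $\Lambda_0$ with $|\phi_l(\bar x_l)|\le\Lambda_0(|x_1|)(1+|\bar x_l|)$ for all $l$.

\section{Controller Design and Stability Analysis}
\subsection{Interpolation by Impulsive Gains}
In this subsection $\beta>1$ is not an integer, $m=\lfloor\beta\rfloor$, and $G(t)=t_+^{\beta-1}/\Gamma(\beta)$.

A \emph{train} is a finitely supported signed measure $\nu$, with total variation $\|\nu\|$. Its moments are $\mu_p(\nu)=\int t^p\,d\nu$, and $M_N(\nu)=(\mu_0(\nu),\dots,\mu_{N-1}(\nu))$. A \emph{schedule} $\sigma$ is a list of \emph{kicks}, with times $\tau_1<\dots<\tau_L$ and real gains $k_1,\dots,k_L$. Its \emph{response} to a function $f$ is the train
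\begin{equation}\label{resp}
\mathcal R_\sigma f=\sum_lc_l\delta_{\tau_l},\qquad c_l=k_l\Big(f(\tau_l)+\sum_{i<l}c_iG(\tau_l-\tau_i)\Big).
\end{equation}
This is the input generated by the gain $\sum_lk_l\delta_{\tau_l}$ in the loop $y=f+I^\beta u$. It is linear in $f$ and polynomial in the gains.

\emph{Lemma 4:} (i) Let $\tau_l$ be distinct points of an open interval $\J$, and let $Q_l$ be polynomials. Suppose that, on a subinterval to the right of all $\tau_l$, the sum $\sum_lQ_l(t)G(t-\tau_l)$ agrees with a function analytic on $\J$. Then all $Q_l$ vanish.

(ii) For each $N$ there are schedules $\sigma(\vartheta)$, defined for $\vartheta\in\R^N$ near $0$, with $2N$ fixed times in $(0,1)$ and gains smooth in $\vartheta$, such that $M_N(\delta_0+\mathcal R_{\sigma(\vartheta)}G)=\vartheta$.

\emph{Proof:} (i) Otherwise take the last $\tau_l$ with $Q_l\ne0$. The identity extends to $\J\cap(\tau_l,\infty)$. Hence $Q_l(t)(t-\tau_l)^{\beta-1}$ extends analytically across $\tau_l$, which is impossible.

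(ii) Fix any $2N$ times. The masses $c$ with $M_N(\delta_0+\sum_lc_l\delta_{\tau_l})=0$ form a nonempty affine space. We claim that none of the affine functions
\[
y_l(c)=G(\tau_l)+\sum_ic_iG(\tau_l-\tau_i)
\]
vanishes identically on it. This is clear for $l=1$. If it failed for some $l\ge2$, then $G(\tau_l-\cdot)$ would agree at all $2N$ times with a polynomial of degree less than $N$. If $l\le N+1$, this polynomial has $N$ zeros but is nonzero at $\tau_1$. If $l\ge N+2$, Rolle's theorem on $\tau_1,\dots,\tau_{N+1}$ gives a positive zero of $G^{(N)}$. Both are impossible.

Choose $c^0$ in the affine space with all $y_l(c^0)\ne0$. Extend it to an affine family $c(\vartheta)$ with the required moments, and put $k_l=c_l(\vartheta)/y_l(c(\vartheta))$.\qed

Part (ii) steers one trajectory. The next lemma steers finitely many trajectories independently with the same gains.

\emph{Lemma 5:} For $D\ge0$ and $N\ge1$ there is an integer $L(D,N)$ with the following property. Let $f_1,\dots,f_D$ be linearly independent real-analytic functions on an open interval $\J$, and let $b_1,\dots,b_D\in\R^N$. Then some schedule in $\J$ with at most $L(D,N)$ kicks satisfies
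\begin{equation}\label{interp}
M_N(\mathcal R_\sigma f_q)=b_q,\qquad q=1,\dots,D.
\end{equation}
It can be chosen \emph{regular}, meaning that the derivative of the left sides with respect to the gains is onto $\R^{ND}$.

\emph{Proof:} We use induction on $D$, the case $D=0$ being trivial. Let $D\ge1$, and put $N_0=N+L(D-1,N)$ and $N_1=N_0+m$. A translation of time acts invertibly on $M_N$. After a translation and a change of basis, we may therefore assume that $0\in\J$, $f_D(0)=1$, and $f_q(0)=0$ for $q<D$. Let $V_0$ be the span of the $f_q$ with $q<D$. We combine an early schedule in $[0,\varepsilon]$ with a late schedule whose times are fixed in $\J_+=\J\cap(0,\infty)$.

\emph{Step 1: Expansion in moments.} For $t>0$, the function $G_i=(-1)^iG^{(i)}/i!$ is a nonzero multiple of $t^{\beta-1-i}$. Let $\mathbf e_0,\dots,\mathbf e_{N-1}$ be the standard basis of $\R^N$, and let $\mathbf e_i=0$ for $i\ge N$. For a late schedule with gains $k$, let $\mathcal A_kf$ be the vector $M_N$ of its response to $f$, and put $\mathbf a_i(k)=\mathbf e_i+\mathcal A_kG_i$.

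If the early response to $f$ is $\nu$, Taylor's formula gives the total moments as
\begin{equation}\label{expand}
M_N(\nu)+\mathcal A_k(f+G*\nu)=\mathcal A_kf+\sum_{i<j}\mu_i(\nu)\mathbf a_i(k)+O(\varepsilon^j\|\nu\|)
\end{equation}
for every fixed $j$, locally uniformly in $k$.

If the late schedule has $L\le L(D-1,N)$ kicks, then $\mathbf a_0(k),\dots,\mathbf a_{N_0-1}(k)$ span $\R^N$. To see this, let a linear functional $\ell$ annihilate them, and write $\ell(\mathcal A_kf)=\sum_lh_lf(\tau_l)$. The indices $N\le i<N+L$ give $\sum_lh_l\tau_l^{\beta-1-i}=0$. This Vandermonde system forces $h=0$. The indices $i<N$ then give $\ell=0$.

\emph{Step 2: The early schedule.} Take $\sigma(\vartheta)$ from Lemma 4(ii) with $N_1$ in place of $N$. For $\lambda$ in the unit ball of $\R^{N_0}$ put
\[
\vartheta_i=\varepsilon^{N_1-1-i}\lambda_i\quad(0\le i<N_0),\qquad \vartheta_i=0\quad(N_0\le i<N_1).
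\]
Thus $\vartheta=O(\varepsilon^m)$. Multiply the times of $\sigma(\vartheta)$ by $\varepsilon$ and its gains by $\varepsilon^{1-\beta}$. The early schedule consists of one kick at $0$ with gain $\varepsilon^{-N_1-m}$, followed by this dilated schedule.

By linearity and the homogeneity of $G$, its response to $\varepsilon^{N_1+m}f_D$ is a sum of two trains. The first is the dilate of $\delta_0+\mathcal R_{\sigma(\vartheta)}G$. It has bounded total variation, and its moments are $\varepsilon^{N_1-1}\lambda_i$ for $i<N_0$ and zero for $N_0\le i<N_1$. The second has total variation $O(\varepsilon^{N_1+m+1-\beta})$. By \eqref{expand} with $j=N_1$, the error in the last equation of \eqref{interp}, multiplied by $\varepsilon^{m+1}$, is
\begin{equation}\label{def1}
\sum_{i<N_0}\lambda_i\mathbf a_i(k)+O(\varepsilon).
\end{equation}

For $f\in V_0$ the first kick does nothing. The early response has total variation $O(\varepsilon^{1-\beta}\|f\|)$, and differs by $O(\varepsilon^{m+1-\beta}\|f\|)$ from its value $\nu_\varepsilon f$ at $\lambda=0$. Consider the space
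\[
V=V_0\oplus\operatorname{span}\{G_0,\dots,G_{m-1}\}
\]
of functions on $\J_+$, with any inner product. The sum is direct because nonzero combinations of the $G_i$ are singular at $0$. Define linear maps $B:V\to\R^N$ and $T_\varepsilon:V_0\to V$ by
\[
Bf_q=b_q,\qquad BG_i=-\mathbf e_i,\qquad T_\varepsilon f=f+\sum_{i<m}\mu_i(\nu_\varepsilon f)G_i .
\]
Then $\|f\|\le C\|T_\varepsilon f\|$ with $C$ independent of $\varepsilon$. By \eqref{expand} with $j=m$, the error in \eqref{interp} for $f\in V_0$ is
\begin{equation}\label{def2}
(\mathcal A_k-B)T_\varepsilon f+O(\varepsilon^{m+1-\beta}\|f\|).
\end{equation}

\emph{Step 3: The late schedule.} Choose a basis of $V_0$ whose image under $T_\varepsilon$ is orthonormal. These bases are bounded. Along a sequence $\varepsilon\to0$, their images converge to independent functions $v_1,\dots,v_{D-1}\in V$, which do not depend on the late schedule. By induction there is a regular schedule in $\J_+$, with gains $k^0$, such that $\mathcal A_{k^0}v_q=Bv_q$. Use its times for the late schedule.

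By \eqref{def1} and \eqref{def2}, the normalized errors converge, uniformly near $(k^0,0)$, to
\[
(k,\lambda)\longmapsto\Big(\big((\mathcal A_k-B)v_q\big)_{q<D},\ \sum_{i<N_0}\lambda_i\mathbf a_i(k)\Big).
\]
This map vanishes at $(k^0,0)$. Its derivative there is onto, by regularity and Step 1. Lemma 2 gives an exact solution of \eqref{interp} with at most $1+2N_1+L(D-1,N)$ kicks.

\emph{Step 4: Regularity.} Start again, with $D$ kicks of gain one at times where the matrix $(f_q(\tau_l))$ is invertible. Their responses $\nu_q^0$ are independent. To the right of these kicks, the functions $f_q+G*\nu_q^0$ are analytic, and they are independent by Lemma 4(i). Apply Steps 1--3 to them with targets $b_q-M_N(\nu_q^0)$. This solves \eqref{interp} with independent total responses $\nu_q$.

By Lemma 4(i), the $ND$ functions $t^p(f_q+G*\nu_q)$, $p<N$, are independent after the last kick. Choose $ND$ later times at which their matrix of values is invertible, and append kicks of gain zero there. That matrix is the derivative of the moments with respect to the new gains. This step adds $D+ND$ kicks.\qed

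\subsection{A Periodic Gain for the Fractional Integrator}
\emph{Theorem 1:} Let $\beta>0$. If $\beta\notin\Z$, there is a smooth $1$-periodic function $\kappa_\beta$, vanishing near the integers, such that
\begin{equation}\label{scalar}
y=I^\beta(\kappa_\beta y+w)\quad\Longrightarrow\quad |y|\preceq C|w|.
\end{equation}
In particular, $y$ is bounded if $w$ is bounded, and $y\to0$ if $w\to0$. If $\beta\in\Z$, no smooth periodic gain satisfies \eqref{scalar}.

\emph{Proof:} The last statement follows from Lemma 3.

Let $\beta<2$. By Lemma 1, $(s^\beta+1)^{-1}$ has a kernel $H\in L^1$. Put $\kappa_\beta=-1+b$, where $0\le b\le1$ is smooth, $1$-periodic, equal to one near the integers and supported within distance $\varepsilon$ of them. Then $y=H*(by+w)$. By dominated convergence,
\[
\sum_{k\ge0}\sup_t\int_k^{k+1}|H(\tau)|\,b(t-\tau)\,d\tau\to0\qquad(\varepsilon\to0).
\]
For small $\varepsilon$ this gives $|y|\preceq\frac12|y|+C|w|$, and \eqref{scalar} follows.

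Now let $\beta>2$ be a non-integer, with $m$ and $G$ as before.

\emph{Step 1: A derivative feedback to imitate.} The function $s^{\beta-m+1}+1$ has no zero in the closed right half-plane and is positive at $0$. Both properties pass from such a function $\Pi$ to $s\Pi+a$ for small $a>0$. Indeed, $\Pi$ is bounded away from zero there, so a zero would be small and would satisfy $s=-a/\Pi(s)$, which has negative real part. After $m-1$ steps we obtain
\[
\Pi(s)=s^\beta+P(s),\qquad P(s)=\sum_{q<m}p_qs^q .
\]
By Lemma 1, $s^j/\Pi(s)$ has a kernel $H_j\in L^1$ for $0\le j\le m$.

\emph{Step 2: Smooth bursts.} Apply Lemma 5 on $(0,1)$ to the functions $t^q/q!$, $0\le q<m$, with $N=m$ and zero targets. Replace each $\delta_{\tau_l}$ in the gain by a narrow smooth nonnegative bump of integral one. For the resulting gain $\kappa$, let $y_q=t^q/q!+I^\beta(\kappa y_q)$.

By Gronwall's inequality and the continuity of $G$, the $y_q$ stay bounded and equicontinuous as the bumps shrink. Since $G(0)=0$, induction on $l$ shows that the integral of $\kappa y_q$ over the $l$-th bump tends to the mass $c_l$ in \eqref{resp}, locally uniformly in the gains. Lemma 2 now applies. For every $m\times m$ matrix $S$ near zero, it gives $\kappa^S\in C_c^\infty(0,1)$, bounded uniformly in $S$, with
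\[
\int_0^1t^p\kappa^Sy_q\,dt=S_{pq},\qquad 0\le p,q<m.
\]

\emph{Step 3: The periodic gain.} For small $h>0$ define $\delta<h/2$ by $\delta^{m+1-\beta}=h^{m+2}$. Take $S_{0q}=-hp_q\delta^{\beta-1-q}$ and $S_{pq}=0$ for $p\ge1$. This matrix tends to zero with $h$. Define
\[
\kappa(t)=\delta^{-\beta}\kappa^S\big((t-kh)/\delta\big)\quad\text{on }B_k=[kh,kh+\delta],
\]
and $\kappa=0$ outside these intervals. Constants below are independent of $h$ unless marked otherwise.

Let $y=I^\beta(\kappa y+w)$, and let $u_k$ be the restriction of $\kappa y$ to $B_k$. Put
\[
f_k=I^\beta\Big(w+\sum_{l<k}u_l\Big),\qquad Y_k=\|f_k\|_{C^m(B_k)},\qquad P_k=\sum_{q<m}p_qf_k^{(q)}(kh).
\]
Here $f_k\in C^m$ because $\beta>m$. Scaling and Taylor's formula give
\[
y(kh+\delta\tau)=\sum_{q<m}\delta^qf_k^{(q)}(kh)\,y_q(\tau)+O(\delta^mY_k),\qquad 0\le\tau\le1.
\]
Hence $\int u_k=-hP_k+O(\delta^{m+1-\beta}Y_k)$. The integrals $\int(t-kh)^pu_k$ for $1\le p<m$, and $\int(t-kh)^m|u_k|$, are also $O(\delta^{m+1-\beta}Y_k)$. Thus, for $\Theta\in C^m[0,\frac12]$,
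\begin{equation}\label{burst}
\int\Theta\Big(\frac{t-kh}h\Big)u_k(t)\,dt=-h\Theta(0)P_k+O\big(h^2\|\Theta\|_{C^m}Y_k\big).
\end{equation}

\emph{Step 4: Removing the peaks.} Call $[kh,(k+1)h)$ the $k$-th cell. Let $v_k$ be the polynomial of degree at most $m$ on this cell, extended by zero, with the same moments as $u_k$ up to order $m$. By \eqref{burst},
\begin{equation}\label{vk}
v_k(kh+h\tau)=-P_k\,b(\tau)+O(hY_k),
\end{equation}
where $b$ is a fixed polynomial with $\int_0^1b=1$. Let $v=\sum_kv_k$ and $\bar y=I^\beta(v+w)$. Let $Z_k$ be the $C^m$ norm of $\bar y$ on the $k$-th cell.

On $B_k$ we have $f_k-\bar y=\sum_{l<k}G*(u_l-v_l)-G*v_k$. For $j\le m$, the $j$-th derivative of the term with index $l\le k$ is bounded by
\begin{equation}\label{far}
Ch^{\beta-j}(1+k-l)^{\beta-j-m-2}\,Y_l .
\end{equation}
For $v_k$ and $v_{k-1}$ this holds because $G^{(j)}$ is locally integrable. For $u_{k-1}$, use \eqref{burst} with $\Theta(\tau)=G^{(j)}(t-lh-h\tau)$. For $l\le k-2$, first subtract from this $\Theta$ its Taylor polynomial of degree $m$, which $u_l-v_l$ annihilates, and then use \eqref{burst} and \eqref{vk}.

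Since $\beta-m-2<-1$, the bounds \eqref{far} are summable in $k-l$. For small $h$ we obtain
\begin{equation}\label{YZ}
\|f_k-\bar y\|_{C^m(B_k)}\preceq Ch^{\beta-m}Y_k,\qquad\text{and hence}\qquad Y_k\preceq2Z_k .
\end{equation}

\emph{Step 5: Closing the loop.} Write $P\bar y=\sum_qp_q\bar y^{(q)}$. Then
\[
\bar y^{(j)}=H_j*(w+v+P\bar y),\qquad 0\le j\le m.
\]
On the $k$-th cell, $P\bar y$ varies by $O(hZ_k)$. By \eqref{vk} and \eqref{YZ}, $v+P\bar y$ equals $P_k(1-b(\tau))$ there, plus a remainder whose supremum is $\preceq Ch^{\beta-m}Z_k$.

The first part has mean zero on each cell, so we may subtract from the kernel its average over that cell. For $t$ in cell $k$, the contribution of cell $l$ is then at most
\[
C|P_l|\,\frac1h\int_{-h}^h\int_{(k-l-1)h}^{(k-l+1)h}|H_j(\sigma+\tau)-H_j(\sigma)|\,d\sigma\,d\tau .
\]
The sum of these coefficients over $k-l$ tends to zero with $h$, by continuity of translation in $L^1(\R)$. If $\bar w_k$ is the supremum of $|w|$ on cell $k$, we get $Z_k\preceq C\bar w_k+o(1)Z_k$.

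Fix $h$ small enough to absorb the last term. We have $y-\bar y=\sum_lG*(u_l-v_l)$. Use \eqref{far} with $j=0$, which holds on the whole of cell $k$ for $l\le k-2$, and use $|u_l|\le C_hY_l$ for the other terms. The supremum of $|y|$ on cell $k$ is then $\preceq C_h\bar w_k$. By causality we may set $w=0$ after the time considered, so $|y|\preceq C_h|w|$. Finally take $\kappa_\beta(t)=h^\beta\kappa(ht)$.\qed

\subsection{Linear Laws for the Chain}
A \emph{configuration} is a list $\cc=(i;\omega_1,\dots,\omega_n)$ with $1\le i\le n$ and $i\alpha\notin\Z$. The frequencies $\omega_l\ge1$ are powers of two satisfying
\[
\omega_1=\dots=\omega_i,\qquad \omega_l\ge Q\omega_{l-1}\quad(l>i),
\]
where $Q\ge2$ is a power of two fixed in Lemma 6. We call $i$ the \emph{block length}. Define scales and scaled variables by
\[
\gamma_0=1,\qquad\gamma_l=(\omega_1\cdots\omega_l)^\alpha,\qquad \xi_l=z_l/\gamma_{l-1},\qquad |z|_\cc=\max_{l\le n}|\xi_l| .
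\]
The virtual controls and the linear law of $\cc$ are
\begin{equation}\label{lin}
a_i=\kappa_{i\alpha}(\omega_1t)\xi_1,\qquad a_l=\kappa_\alpha(\omega_lt)(\xi_l-a_{l-1})\quad(l>i),\qquad F_\cc(t)z=\gamma_na_n .
\end{equation}
The gain $\kappa_\alpha$ exists because $i\alpha\notin\Z$ implies $\alpha\notin\Z$. The law does not read $z_2,\dots,z_i$. For a constant $C_1=C_1(\alpha,n)$,
\begin{equation}\label{C1}
|F_\cc z|\le C_1\gamma_n\max\{|\xi_1|,|\xi_{i+1}|,\dots,|\xi_n|\}.
\end{equation}

\emph{Lemma 6:} There are $Q$, $\varepsilon_0>0$ and $C_0$, depending only on $\alpha$ and $n$, such that the following holds for every configuration $\cc$. Suppose $z$ has zero initial data and, for $1\le l\le n$,
\[
\D^\alpha z_l=z_{l+1}+\Delta_l,\qquad z_{n+1}:=F_\cc z,\qquad |\Delta_l|/\gamma_l\le\varepsilon_0|z|_\cc+w .
\]
Then $|z|_\cc\preceq C_0w$.

\emph{Proof:} Put $w_l=\Delta_l/\gamma_l$ and $\hat w=\max_l|w_l|$. It suffices to prove $|\xi|\preceq C\hat w$, since the term with $\varepsilon_0$ can then be absorbed. The equations are
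\[
(s/\omega_l)^\alpha\xi_l=\xi_{l+1}+w_l,\qquad \xi_{n+1}=a_n .
\]
Let $\zeta_l=\xi_l-a_{l-1}$ for $l>i$, so that $\zeta_{n+1}=0$. Fix an integer $M>n\alpha$ and set
\[
E(s)=(s+1)^{1-2M}\sum_{j<M}\binom{2M-1}{j}s^j .
\]
By Lemma 1, $Es^a\in\mathcal W_0$ and $(1-E)s^{-a}\in\mathcal W$ for $0\le a\le n\alpha$. The latter lies in $\mathcal W_0$ if $a>0$.

\emph{Step 1: The first $i$ states.} Rescale time so that $\omega_1=1$. Put $\beta=i\alpha$, and for this step include $\zeta_{i+1}$ in $w_i$. With $b=\sum_{l\le i}(1-E)s^{-l\alpha}w_l$ we have
\[
\xi_1-b=I^\beta\Big(\kappa_\beta(\xi_1-b)+\kappa_\beta b+\sum_{l\le i}Es^{\beta-l\alpha}w_l\Big).
\]
Theorem 1 bounds $\xi_1$, and hence $a_i$. For $1\le j<i$,
\[
\xi_{j+1}=E\Big(s^{j\alpha}\xi_1-\sum_{l\le j}s^{(j-l)\alpha}w_l\Big)+(1-E)\Big(s^{(j-i)\alpha}a_i+\sum_{j<l\le i}s^{(j-l)\alpha}w_l\Big).
\]
All the multipliers here lie in $\mathcal W$. Therefore
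\begin{equation}\label{block}
\max_{l\le i}|\xi_l|\preceq C\hat w+C|\zeta_{i+1}| .
\end{equation}

\emph{Step 2: The remaining states.} Let $l>i$. For $q<l$, in time units of $1/\omega_q$, we have
\[
\xi_q=E\xi_q+(1-E)s^{-\alpha}(\xi_{q+1}+w_q),
\]
and both kernels are in $L^1$. Moreover, $a_{l-1}$ is a combination of these $\xi_q$ with bounded coefficients of Lipschitz constant $C\omega_{l-1}$. Hence
\[
|a_{l-1}(t)-a_{l-1}(t-\tau)|\preceq\varpi(\omega_{l-1}\tau)\,(|\xi|+\hat w),
\]
where $\varpi$ is bounded, nondecreasing, independent of the frequencies, and $\varpi(0+)=0$.

Let $\Phi\in\mathcal W$ satisfy $\Phi(0)=0$. Its kernel has total mass zero, so $\Phi(s/\omega_l)a_{l-1}$ is an integral of such increments. Since $\omega_l\ge Q\omega_{l-1}$, dominated convergence gives
\[
|\Phi(s/\omega_l)a_{l-1}|\preceq o(1)(|\xi|+\hat w)\qquad(Q\to\infty).
\]
This applies to $\Phi=1-E$ and to $\Phi=s^\alpha E$. In time units of $1/\omega_l$, the signal $y=\zeta_l+(1-E)a_{l-1}$ satisfies
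\[
y=I^\alpha\big(\kappa_\alpha y+\zeta_{l+1}+w_l-\kappa_\alpha(1-E)a_{l-1}-s^\alpha Ea_{l-1}\big).
\]
Theorem 1 yields $|\zeta_l|\preceq C|\zeta_{l+1}|+C\hat w+o(1)|\xi|$. Use this for $l=n,\dots,i+1$, and then use \eqref{block}. The $\zeta_l$ and the first $i$ states determine $\xi$ with bounded coefficients, so $|\xi|\preceq C\hat w+o(1)|\xi|$. Fix $Q$ large enough to absorb the last term.\qed

We write $\varrho_\cc$ for the function in \eqref{fade} supplied by Lemma 6.

\subsection{Controller Design}
There are two designs. The \emph{state feedback design} assumes $\alpha,\dots,n\alpha\notin\Z$. The \emph{error feedback design} assumes $n\alpha\notin\Z$ and Assumption 2. In the latter, $X$ stands for $(e,0,\dots,0)$.

Both run through rounds $p=1,2,\dots$ on a timetable fixed in advance. Round $p$ brings every trajectory whose data are small compared with a number $R_p$ into a thin tube around the reference. Inside this tube only a linear error gain acts, so later rounds do not disturb the trajectory.

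Let $\Lambda(b)$ be a common Lipschitz constant of the $\phi_l$ on $\{|x|\le b\}$, nondecreasing in $b$. Let $A\ge1$ be a large constant, depending only on $\alpha$ and $n$, which is fixed in the proof of Theorem 2.

\emph{Step 1: Starting configurations.} Put $R_1=1$. Given $R=R_p$, choose a configuration $\cs_p$ whose first frequency $\omega\ge2$ exceeds all frequencies of earlier rounds. In the state feedback design, take block length one and choose the frequencies in succession so that
\begin{equation}\label{freq}
\varepsilon_0\omega_l^\alpha\ge R\,\Lambda(2AR\gamma_{l-1}),\qquad l=1,\dots,n.
\end{equation}
In the error feedback design, take block length $n$ and $\varepsilon_0\omega^\alpha\ge R\Lambda'$, where
\[
|\phi_l(\bar x_l)-\phi_l(\bar x_l')|\le\Lambda'|\bar x_l-\bar x_l'|\qquad\text{whenever }|x_1|\le2AR,\ |x'|\le R .
\]
Such a $\Lambda'$ exists by smoothness when $|\bar x_l-\bar x'_l|\le1$, and by Assumption 2 otherwise. In both designs put
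\[
R_{p+1}=2AR_p\gamma_n(\cs_p),\qquad\Gamma_p=\big(\Lambda(R_{p+1})+1+2C_1\big)R_{p+1}^2 .
\]

\emph{Step 2: Slots.} Each round consists of finitely many time intervals, called slots and numbered consecutively through all rounds. Slot $j$ carries a configuration $\cc_j$ and a base configuration $\cb_j=(n;\Omega_j,\dots,\Omega_j)$. Set $\Omega_0=1$.

In the first part of round $p$, we keep $\cc_j=\cs_p$ and double $\Omega_j$ in each slot until it equals $\omega$. After that, $\Omega_j=\omega$ and $\cc_j$ makes one move per slot. If its block length is $i<n$, the move is the following.
\begin{itemize}
\item If $\omega_{i+1}>Q\omega$, halve $\omega_{i+1}$.
\item If $\omega_{i+1}=Q\omega$, replace it by $\omega$ and increase the block length by one.
\end{itemize}
The round ends with the slot in which $\cc_j=\cb_j=(n;\omega,\dots,\omega)$.

\emph{Step 3: Slot lengths.} For slot $j$ of round $p$, choose $W_j\ge1$ with
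\begin{equation}\label{wait}
\varrho_\cc(W_j)\Gamma_p\le\Omega_j^{-n\alpha}\qquad\text{for }\cc\in\{\cc_j,\cb_j\}.
\end{equation}
Give the slot an integer length of at least $W_j+W_{j+1}$. Its last $W_{j+1}$ time units form its \emph{tail}.

\emph{Step 4: The control law.} Let $\psi$ denote a smooth cutoff on $\R^n$ or $\R$, with values in $[0,1]$, equal to one for $|\cdot|\le1$ and to zero for $|\cdot|\ge2$. In slot $j$ of round $p$ put
\[
\psi_q=\psi(X/R_q),\qquad\chi_j=\psi_p\,\psi(\Omega_j^{n\alpha}e/R_p),
\]
and define
\begin{equation}\label{K}
K(t,X)=\psi_{p+1}\big[\chi_jF_{\cb_j}X+(1-\chi_j)F_{\cc_j}X\big]+\sum_{q>p}(\psi_{q+1}-\psi_q)F_{\cs_q}X .
\end{equation}
This is a locally finite convex combination of linear laws. The sum keeps large trajectories bounded until their round begins. Every law vanishes near integer times, so $K$ is smooth across slot boundaries. In the error feedback design, $K$ depends only on $(t,e)$.

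\subsection{Main Result}
\emph{Theorem 2:} Consider system \eqref{plant} with $\alpha>0$ and the tracking problem of Definition 3.
\begin{enumerate}
\item[(a)] If none of $\alpha,2\alpha,\dots,n\alpha$ lies in $\Z$, then, for arbitrary smooth $\phi_l$, a memoryless law solves the problem.
\item[(b)] Under Assumption 2, a memoryless error feedback solves the problem if and only if $n\alpha\notin\Z$.
\item[(c)] If $\alpha\in\Z$, no memoryless law solves the problem.
\end{enumerate}

\emph{Proof:} For (c) and the necessity in (b), take $\theta_l=0$, $r=0$ and zero initial data. Then $\beta=n\alpha\in\Z$ and $y^{(\beta)}=K+d$. In (b), $K$ depends on $t$ and $y$. In (c), it depends on $t$ and $y,y^{(\alpha)},\dots,y^{(\beta-\alpha)}$. Bounded $x$ and $u$ give bounded $y^{(\beta)}$, so Lemma 3 excludes both cases.

It remains to show that \eqref{K} solves the problem in both designs. Fix $\theta_l$, $d$, $r$ and the initial data. Constants $C$ below depend only on $\alpha$ and $n$, and not on $A$.

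\emph{Step 1: Error equations.} Suppose $f$ and all its derivatives are bounded on $[0,\infty)$. Then $\D^\alpha f$ is bounded, and all its derivatives are bounded on $[\frac12,\infty)$. For non-integer $\alpha$, this follows by splitting the kernel into an integrable part supported in $[0,\frac14]$ and a smooth part with integrable derivatives, and integrating the second part by parts once.

We can therefore choose, recursively, smooth functions $x_l^*$ that are bounded with all their derivatives, have the same initial data as $x_l$, and satisfy
\[
x_1^*=r,\qquad x_{l+1}^*=\D^\alpha x_l^*-\phi_l^{\mathrm T}(\bar x_l^*)\theta_l\qquad\text{for }t\ge1 .
\]
They are used only in the analysis. The error $z=x-x^*$ has zero initial data, and
\[
\D^\alpha z_l=z_{l+1}+\mathcal N_l+\rho_l\quad(l<n),\qquad \D^\alpha z_n=K+\mathcal N_n+\rho_n ,
\]
where $\mathcal N_l=(\phi_l(\bar x_l)-\phi_l(\bar x_l^*))^{\mathrm T}\theta_l$. The $\rho_l$ are bounded functions of time, and $\rho_l=0$ for $l<n$ and $t\ge1$.

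Let $X^*=(x_1^*-r,x_2^*,\dots,x_n^*)$. Then $F_\cc X=F_\cc(z+X^*)$ for every configuration in the design. Let $c\ge1$ bound $|x^*|$, $|X^*|$, all $|\rho_l|$ and all $\|\theta_l\|_1$. Fix $p\ge2$ with
\[
R:=R_p\ge2^{n\alpha+1}Ac .
\]
Let $\omega$ be the first frequency of $\cs_p$, and let $\B=\{z:|z|_{\cs_p}\le AR\}$. For $z\in\B$ we have $|z|,|x|,|X|\le R_{p+1}$.

For a configuration $\cc$, put
\[
w_\cc=\max_l|\rho_l|/\gamma_l+|K-F_\cc z|/\gamma_n .
\]
Lemma 6 applies with $w=w_\cc$ as long as
\begin{equation}\label{N}
|\mathcal N_l|/\gamma_l\le\varepsilon_0|z|_\cc\qquad\text{for all }l.
\end{equation}
Since $|\bar z_l|\le\gamma_{l-1}|z|_\cc$, the choice of $\cs_p$ gives \eqref{N} for the index $l$ in each of two situations:
\begin{enumerate}
\item[(N1)] $z\in\B$ and $\omega_l(\cc)=\omega_l(\cs_p)$;
\item[(N2)] $|\bar z_l|\le AR$ and $\omega_l(\cc)\ge\omega$.
\end{enumerate}

Let $t$ lie in slot $j$ of a round $q\ge p$, and let $\cc\in\{\cc_j,\cb_j\}$. Suppose $z\in\B$ on $[0,t]$. Then $|\mathcal N_l|+w_\cc\le\Gamma_q$ on $[0,t]$. Suppose also that \eqref{N} holds on $[t-W_j,t]$. Apply Lemma 6 with $w=w_\cc$ on this window and $w=\Gamma_q$ before it. By \eqref{fade} and \eqref{wait},
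\begin{equation}\label{window}
|z(t)|_\cc\le C_0\sup_{[t-W_j,t]}w_\cc+\Omega_j^{-n\alpha}.
\end{equation}

\emph{Step 2: No early escape.} Let $j_0$ be the first slot with $\Omega_{j_0}=\omega$. Consider times up to its end, as long as $z\in\B$. If $|X|\ge2R$, then \eqref{K} reduces to $K=F_{\cs_p}X$. If $|X|\le2R$, every law occurring in \eqref{K} is bounded by $2C_1R\gamma_n(\cs_p)$. In either case
\[
w_{\cs_p}\le C_2R,\qquad C_2:=1+5C_1 .
\]
By (N1) and Lemma 6, $|z|_{\cs_p}\le C_0C_2R$. We require $A>C_0C_2$. By continuity, the solution exists and stays in $\B$ up to the end of slot $j_0$.

\emph{Step 3: Passing to the next slot.} Let $j\ge j_0$, $\cc\in\{\cc_j,\cb_j\}$ and $\eta\ge\Omega_j^{-n\alpha}$. Call slot $j$ \emph{settled at} $(\cc,\eta)$ if $z\in\B$ up to its end and, on its tail,
\[
w_\cc\le C_2\eta,\qquad |z|_\cc\le(C_0C_2+1)\eta .
\]
For $t$ in the tail, the window $[t-W_j,t]$ lies in the slot. So, given $z\in\B$ up to its end, \eqref{window} shows that the slot is settled whenever \eqref{N} and $w_\cc\le C_2\eta$ hold throughout it.

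Suppose slot $j$ is settled at $(\cc,\eta)$. Let $\cc'\in\{\cc_{j+1},\cb_{j+1}\}$ have scales within a factor $\max\{Q^\alpha,2^{n\alpha}\}$ of those of $\cc$, and let $\Omega_{j+1}^{-n\alpha}\le\eta'\le\eta$. Assume the following.
\begin{enumerate}
\item[(H)] The inequality $|z|_{\cc'}\le A\eta$ implies $z\in\B$ and \eqref{N} for $\cc'$. In slot $j+1$ it also implies $w_{\cc'}\le C_2\eta'$.
\end{enumerate}
On the tail of slot $j$, comparability of the scales and \eqref{C1} give $|z|_{\cc'}+w_{\cc'}\le C\eta$. For $t$ in slot $j+1$, the window $[t-W_{j+1},t]$ lies in the union of that tail and slot $j+1$. If $A\ge C$, then (H) and \eqref{window} give
\[
|z(t)|_{\cc'}\le\big(C_0\max\{C,C_2\}+1\big)\eta
\]
for as long as $|z|_{\cc'}\le A\eta$ has held in slot $j+1$. We now fix $A$ larger than $C$ and than this last constant. By continuity, $|z|_{\cc'}<A\eta$ throughout slot $j+1$, and this slot is settled at $(\cc',\eta')$.

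\emph{Step 4: Capture in round $p$.} For the slots $j\ge j_0$ of round $p$, let $i_j$ be the block length of $\cc_j$ and put $\eta_j=R\omega^{-i_j\alpha}$. In slot $j$, for $z\in\B$,
\[
K-F_{\cc_j}z=F_{\cc_j}X^*+\chi_j(F_{\cb_j}X-F_{\cc_j}X).
\]
Here $X_1^*=0$, and $\gamma_l(\cc_j)\ge\omega^{i_j\alpha}$ for $l\ge i_j$. On the support of $\chi_j$ we have $|X|\le2R$ and $|e|\le2R\omega^{-n\alpha}$. Only $\rho_n$ is nonzero at these times. Hence \eqref{C1} gives $w_{\cc_j}\le C_2\eta_j$. In particular, slot $j_0$ is settled at $(\cs_p,\eta_{j_0})$.

We check (H) for a move from $(\cc_j,\eta_j)$ to $(\cc_{j+1},\eta_{j+1})$. Let $|z|_{\cc_{j+1}}\le A\eta_j$. Moves only decrease the scales and $\eta_j\le R$, so $z\in\B$. For $l>i_j+1$ the frequency $\omega_l$ has not yet changed, so (N1) applies. For $l\le i_j+1$,
\[
|\bar z_l|\le A\eta_j\,\omega^{(l-1)\alpha}\le AR,
\]
so (N2) applies. By Step 3 and induction, $z\in\B$ up to the end of the round, and \eqref{N} holds throughout its last slot $j_1$.

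In that slot $\cc_{j_1}=\cb_{j_1}$, so $K=F_{\cb_{j_1}}z$ exactly and $w_{\cb_{j_1}}\le c\,\omega^{-n\alpha}$. Thus slot $j_1$ is settled at $(\cb_{j_1},c\,\omega^{-n\alpha})$. The factor $R$ has been replaced by the smaller factor $c$.

\emph{Step 5: All later slots.} For $j\ge j_1$ use the pairs $(\cb_j,c\,\Omega_j^{-n\alpha})$. Since $\Omega_{j+1}\le2\Omega_j$, the inequality $|z|_{\cb_{j+1}}\le Ac\,\Omega_j^{-n\alpha}$ implies
\begin{equation}\label{final}
|z_l|\le2^{n\alpha}Ac\,\Omega_{j+1}^{-(n-l+1)\alpha},\qquad l=1,\dots,n.
\end{equation}
By the choice of $p$, this gives $|z|\le R/2$, $|X|\le R$ and $\Omega_{j+1}^{n\alpha}|e|\le R$. Hence $z\in\B$ and (N2) holds. In slot $j+1$ all cutoffs in \eqref{K} then equal one, so $K=F_{\cb_{j+1}}z$ and $w_{\cb_{j+1}}\le c\,\Omega_{j+1}^{-n\alpha}$. This is (H).

By induction, \eqref{final} holds throughout slot $j+1$ for every $j\ge j_1$. The solution is therefore global and bounded. Since $\Omega_j\to\infty$, we have $z\to0$, and so $e\to0$. Finally, \eqref{C1} and \eqref{final} give $|K|\le2^{n\alpha}C_1Ac$ after round $p$. Before that time $K$ is bounded by continuity. Since $g$ is bounded away from zero along the solution, $u$ is bounded.\qed

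\emph{Remark 1:} As in \cite{li}, the feedback is a smooth function of its arguments and its gain grows without bound in time. The input signal is continuous and bounded, but it may oscillate rapidly. We claim no robustness to measurement noise, actuator dynamics or errors in $\alpha$.

\section{Examples}
We apply Theorem 2 to the two plants simulated in \cite{li}. Both have $g=1$. The conclusions are analytical and concern arbitrary parameters and bounded disturbances.

\subsection{A Two-State System}
Let $n=2$, $\phi_1=-0.4x_1^2$ and $\phi_2=-0.1x_2+(x_2-0.5x_1^2)/(1+x_1^4)$. Assumption 2 holds. Hence a smooth law $u=K(t,e)$ solves the tracking problem exactly when $\alpha\notin\{1,\frac32,2,\frac52,\dots\}$. This includes the value $\alpha=0.95$ used in \cite{li}.

If $\phi_2$ is replaced by $x_2^3$, Assumption 2 fails. Part (a) still gives a memoryless state feedback at the same orders, for instance at $\alpha=1.99$ and $\alpha=2.01$. By part (c), none exists at $\alpha=2$.

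\subsection{The Chua--Hartley System}
Let $n=3$, $\phi_1=\frac{10}7(x_1-x_1^3)$, $\phi_2=10x_1-x_2$ and $\phi_3=-\frac{100}7x_2$. Assumption 2 again holds. At the order $\alpha=0.98$ used in \cite{li}, the total order is $2.94$. No constant output gain stabilizes the plant with $\theta_l=0$. Nevertheless, one smooth law $u=K(t,e)$ solves the tracking problem for all $\theta_l$, without measuring $x_2$ or $x_3$. Such a law also exists at $\alpha=1.02$ and at $\alpha=2.5$, but not at $\alpha=1$.

\section{Conclusion}
A periodic proportional gain stabilizes the fractional integrator at every order except the integers $2,3,\dots$. For strict-feedback Caputo systems of known order and input gain, this yields global asymptotic tracking with bounded state and input by smooth memoryless state feedback, at all orders outside a discrete set. Under linear growth in the unmeasured states, memoryless error feedback succeeds exactly when the total order is not one of those integers. We have not decided the state feedback problem when $\alpha\notin\Z$ but $i\alpha\in\Z$ for some $i\le n$. Finding gains of moderate size also remains open.

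\end{document}
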